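\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clconv}{cl\,conv}

\begin{document}

\title[Rank-one convexification by explicit weights]
{Rank-one convexification by explicit weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rank-one relaxations of Atamt\"urk and G\'omez for sparse regression rest
on one theorem: two conic inequalities, together with bounds, describe the
closed convex hull of the epigraph of a rank-one quadratic with indicator
variables. Earlier proofs compare linear optimization problems over the two
sets, or build an extended formulation and project it. In this paper we give a
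short proof that writes down the convex combination directly. The weights are
a multiple of the indicator vector, and the two inequalities are exactly the
two conditions that these weights must meet. The same construction identifies
the convex hull before closure, and it adapts to arbitrary functions of a
linear form.
\end{abstract}

\maketitle


\section{Introduction}\label{sec:intro}

Given an index set $T=\{1,\ldots,p\}$ and a vector $\bs a\in\R^p$, we study
the mixed-integer set
\[
Q=\left\{(\bs z,\bs\beta,t)\in\{0,1\}^p\times\R^p\times\R_+:
(\bs a^\top\bs\beta)^2\le t,\ \ \beta_i(1-z_i)=0\ \ \forall i\in T\right\}
\]
and, with $z(T)=\sum_{i\in T}z_i$, its relaxation
\[
\bar Q=\left\{(\bs z,\bs\beta,t)\in[0,1]^p\times\R^p\times\R_+:
(\bs a^\top\bs\beta)^2\le t,\ \ (\bs a^\top\bs\beta)^2\le t\,z(T)\right\}.
\]
In sparse regression, $\bs\beta$ holds the coefficients, $\bs z$ marks the
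selected features, and $(\bs a^\top\bs\beta)^2$ is one term in a decomposition
of the quadratic loss. Atamt\"urk and G\'omez \cite[Theorem~1]{AG} show that
$\bar Q$ is the closed convex hull of $Q$ when $\bs a$ has no zero entry, and
they build their semidefinite relaxations on this fact. The case $p=1$ is the
perspective reformulation \cite{FG,GL}. The proofs we know for general $p$
follow one of two routes.

\subsection*{Proofs by linear optimization}
The original proof minimizes an arbitrary linear function over $Q$ and over
$\bar Q$. It sorts out the unbounded objectives, rescales an optimal solution
with $0<z(T)<1$, and uses the integrality of the polytope
$\{\bs z\in[0,1]^p:z(T)\ge1\}$. Wei, G\'omez and K\"u\c{c}\"ukyavuz \cite{WGK}
add Fenchel's inequality to this argument, and so cover other convex functions
and constraints on $\bs z$. Wei, Atamt\"urk, G\'omez and K\"u\c{c}\"ukyavuz
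\cite[Proposition~4]{WAGK} deduce the theorem in a few lines from two other
results. One is their hull theorem for general positive semidefinite
quadratics, proved by comparing optimization problems with the help of
pseudoinverses. The other is the linearization of $\max_i z_i$ over binary
vectors.

\subsection*{Proofs by extended formulations}
Han and G\'omez \cite{HG} represent the hull through points of small support
and recession directions. They convert this disjunction into an extended
formulation and then remove the added variables by Fourier--Motzkin
elimination. Shafiee and K{\i}l{\i}n\c{c}-Karzan \cite{SK} use recession
directions to reduce the complementarity constraints to a single one, governed
by a new binary variable. They then apply a hull theorem for conic mixed-binary
sets, which they prove constructively, and a linear description of the enlarged
binary set. These two works are the closest to ours. More recently, Choi et
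al.\ \cite{CFGHL} obtain ideal extended formulations for low-rank quadratics
from decision diagrams.

\subsection*{Our contributions}
We prove the theorem with two displayed identities and the observation that an
indicator may always be switched on. The proof quotes no earlier result. It
involves no separation or duality, no optimization problem, no integrality
property of a polytope, and no projection. It is also precise enough to show
which points of $\bar Q$ lie in $\conv(Q)$ itself.

Several ingredients are known. The use of points with one nonzero continuous
variable, supplemented by directions orthogonal to $\bs a$, is the idea behind
the disjunction of \cite{HG}, and such points already occur at the end of the
proof in \cite{AG}. The limit in Step~2 below is a variant of the one in
\cite[\S3.2]{WAGK}, and these directions are also central to \cite{SK}. What we
add is the closed-form choice of weights \eqref{eq:weights}, which is only
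required to stay \emph{below} $\bs z$. The indicators are corrected at the very
end, and this is what removes the polyhedral and elimination arguments. The
methods of \cite{CFGHL,HG,SK,WAGK,WGK} also reach higher rank or side
constraints, which we do not treat.

\subsection*{Outline}
The complete proof is in \S\ref{sec:rank1}. Two by-products follow: the convex
hull before closure in \S\ref{sec:exact}, and general functions in
\S\ref{sec:general}. We conclude in \S\ref{sec:conclusions}.

\subsection*{Notation}
We write $\bs e$ for the all-ones vector and $\bs e_i$ for the $i$-th unit
vector. Vectors are compared coordinatewise, and $v(T)$ is the sum of the
entries of $\bs v$. The convex hull of a set $X$ is $\conv(X)$, and its closure
is $\clconv(X)$. The last inequality of $\bar Q$ appears in \cite{AG} as
$(\bs a^\top\bs\beta)^2/z(T)\le t$, which is equivalent under the usual rules
$0/0=0$ and $c/0=\infty$ for $c>0$.

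\section{Convexification}\label{sec:convexification}

\subsection{Rank-one case}\label{sec:rank1}
We begin with the easy inclusion.

\begin{proposition}\label{prop:valid}
$\clconv(Q)\subseteq\bar Q$.
\end{proposition}

\begin{proof}
A point of $Q$ has $\bs\beta=\bs0$ or $z(T)\ge1$, so it lies in $\bar Q$. The
set $\bar Q$ is closed and convex because, for $t,w\ge0$, the inequality
$s^2\le tw$ is equivalent to $\|(2s,\,t-w)\|_2\le t+w$.
\end{proof}

\begin{theorem}[Atamt\"urk and G\'omez \cite{AG}]\label{theo:main}
Suppose that $\bs a$ has no zero entry. Then $\clconv(Q)=\bar Q$.
\end{theorem}

\begin{proof}
Fix $(\bs z,\bs\beta,t)\in\bar Q$ and let $s=\bs a^\top\bs\beta$. By
Proposition~\ref{prop:valid}, it suffices to show that this point lies in
$\clconv(Q)$.

\smallskip
\noindent\emph{Step 1: there is a point $(\bs\lambda,\bs\gamma,t)\in\conv(Q)$
with $\bs\lambda\le\bs z$ and $\bs a^\top\bs\gamma=s$.}
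If $s=0$, take $(\bs0,\bs0,t)$. Otherwise $t\,z(T)\ge s^2>0$, and we set
\begin{equation}\label{eq:weights}
\bs\lambda=\frac{s^2}{t\,z(T)}\,\bs z .
\end{equation}
The two inequalities of $\bar Q$ say that $\lambda(T)=s^2/t\le1$ and
$\bs\lambda\le\bs z$. Hence
\begin{equation}\label{eq:first}
\bigl(1-\lambda(T)\bigr)\,(\bs0,\bs0,0)
+\sum_{i\in T}\lambda_i
\Bigl(\bs e_i,\ \frac{t}{s\,a_i}\,\bs e_i,\ \frac{t^2}{s^2}\Bigr)
=(\bs\lambda,\bs\gamma,t)
\end{equation}
is a convex combination of points of $Q$, where $\gamma_i=\lambda_it/(sa_i)$
and so $\bs a^\top\bs\gamma=s$.

\smallskip
\noindent\emph{Step 2: replace $\bs\gamma$ by $\bs\beta$.}
For $0<\varepsilon\le1$,
\begin{equation}\label{eq:second}
(1-\varepsilon)\,(\bs\lambda,\bs\gamma,t)
+\varepsilon\Bigl(\bs e,\ \bs\gamma+\frac{\bs\beta-\bs\gamma}{\varepsilon},\ t\Bigr)
=\bigl(\bs\lambda+\varepsilon(\bs e-\bs\lambda),\ \bs\beta,\ t\bigr).
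\end{equation}
The second point on the left is in $Q$, since
$\bs a^\top(\bs\beta-\bs\gamma)=0$ and $s^2\le t$. Letting $\varepsilon\to0$
gives $(\bs\lambda,\bs\beta,t)\in\clconv(Q)$.

\smallskip
\noindent\emph{Step 3: raise $\bs\lambda$ to $\bs z$.}
The map that overwrites the $i$-th indicator by $1$ is affine and sends $Q$
into $Q$, so it sends each of $\conv(Q)$ and $\clconv(Q)$ into itself. By
convexity, the $i$-th indicator of a point in either set can therefore be
raised to any value up to $1$ without leaving that set. Doing so for each $i$
gives $(\bs z,\bs\beta,t)\in\clconv(Q)$.
\end{proof}

\begin{remark}\label{rem:closure}
The October 2020 version of \cite{AG} writes $\conv$ in place of $\clconv$. The
closure is needed when $p\ge2$: the point
$(\bs0,\,\bs e_1/a_1-\bs e_2/a_2,\,0)$ is in $\bar Q$, whereas $\bs z=\bs0$
forces $\bs\beta=\bs0$ in $\conv(Q)$. Theorem~\ref{theo:main} is what the
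argument of \cite{AG} establishes, and it is the form in which the result is
quoted in \cite{WAGK,WGK}.\qed
\end{remark}

\begin{example}\label{ex:two}
Let $\bs a=(1,1)$, $\bs z=(\frac12,1)$, $\bs\beta=(2,-1)$ and $t=1$. Then $s=1$
and $\bs\lambda=\bs\gamma=(\frac13,\frac23)$. With $\varepsilon=\frac14$,
identities \eqref{eq:first} and \eqref{eq:second} give
\[
\tfrac14\,(\bs e_1,\bs e_1,1)+\tfrac12\,(\bs e_2,\bs e_2,1)
+\tfrac14\,\bigl(\bs e,(7,-6),1\bigr)
=\bigl((\tfrac12,\tfrac34),\,\bs\beta,\,1\bigr).
\]
Switching on the second indicator in the first point turns the right-hand side
into $(\bs z,\bs\beta,t)$.\qed
\end{example}

\subsection{The hull before closure}\label{sec:exact}
No limit was needed in Example~\ref{ex:two}. The next result lists all the
obstructions to avoiding it.

\begin{proposition}\label{prop:exact}
Suppose that $\bs a$ has no zero entry. Let $(\bs z,\bs\beta,t)\in\bar Q$ and
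$s=\bs a^\top\bs\beta$. Then $(\bs z,\bs\beta,t)\in\conv(Q)$ if and only if
both of the following hold:
\begin{enumerate}
\item[(i)] $\beta_i=0$ whenever $z_i=0$;
\item[(ii)] if $s^2=t\,z(T)>0$, then $a_i\beta_i=(t/s)\,z_i$ for all $i\in T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume (i) and (ii). If $\bs z=\bs0$, the point is in $Q$. Otherwise, by (i), we
may delete the indices with $z_i=0$ and assume that every $z_i$ is positive. If
$s^2=t\,z(T)>0$, then Step~1 gives $\bs\lambda=\bs z$ and, by (ii),
$\bs\gamma=\bs\beta$, so we are done. If not, Step~1 gives $\lambda_i<z_i$ for
all $i$. Then $\bs\lambda+\varepsilon(\bs e-\bs\lambda)\le\bs z$ for a small
$\varepsilon>0$, and we apply Step~3 to the point \eqref{eq:second} of
$\conv(Q)$.

Conversely, write the point as a convex combination of points of $Q$ with
positive weights. If $z_i=0$, each of these has $i$-th indicator zero, and (i)
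follows. For (ii), let $s^2=t\,z(T)>0$ and $\sigma=t/s\neq0$. The linear
function
\[
\ell(\bs z',\bs\beta',t')=t'-2\sigma\,\bs a^\top\bs\beta'+\sigma^2z'(T)
\]
vanishes at $(\bs z,\bs\beta,t)$. On $Q$ it equals $t'\ge0$ if $\bs z'=\bs0$,
and otherwise it is at least
$(\bs a^\top\bs\beta'-\sigma)^2+\sigma^2(z'(T)-1)\ge0$. Thus $\ell$ vanishes at
every point of the combination. Each such point has either $\bs z'=\bs0$, or
$\bs z'=\bs e_j$ and $a_j\beta'_j=\sigma$ for some $j$. In both cases
$a_i\beta'_i=\sigma z'_i$ for all $i$, and averaging gives (ii).
\end{proof}

\subsection{General case}\label{sec:general}
Let $f:\R\to\R\cup\{\infty\}$ be any function, convex or not, with $f(0)$
finite. Define
\begin{align*}
Q^f&=\left\{(\bs z,\bs\beta,t)\in\{0,1\}^p\times\R^p\times\R:
f(\bs a^\top\bs\beta)\le t,\ \beta_i(1-z_i)=0\ \ \forall i\in T\right\},\\
Q^f_1&=\left\{(w,s,t)\in\{0,1\}\times\R\times\R: f(s)\le t,\ s(1-w)=0\right\}.
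\end{align*}
The same three steps reduce the first set to the second.

\begin{proposition}\label{prop:general}
Suppose that $\bs a$ has no zero entry. Then $\clconv(Q^f)$ consists of the
points $(\bs z,\bs\beta,t)\in[0,1]^p\times\R^p\times\R$ with
\begin{equation}\label{eq:general}
\bigl(\min\{1,z(T)\},\ \bs a^\top\bs\beta,\ t\bigr)\in\clconv(Q^f_1).
\end{equation}
\end{proposition}

\begin{proof}
The argument of Step~3 applies unchanged to $Q^f$ and to $Q^f_1$. The set
described in the statement contains $Q^f$ and is closed. It is convex because
$\min\{1,z(T)\}$ is concave and the indicator of a point of $\clconv(Q^f_1)$
can be raised to any value up to $1$. Hence it contains $\clconv(Q^f)$.

Now take a point of this set, and call the triple in \eqref{eq:general}
$(w,s,t)$. Let $\bs\pi=\bs z/z(T)$, or $\bs\pi=\bs e_1$ if $\bs z=\bs0$. For
each $i$, the linear map $(w',s',t')\mapsto(w'\bs e_i,(s'/a_i)\bs e_i,t')$ sends
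$Q^f_1$ into $Q^f$, and hence $\clconv(Q^f_1)$ into $\clconv(Q^f)$. Averaging
the images of $(w,s,t)$ with weights $\pi_i$ gives a point
$(w\bs\pi,\bs\gamma,t)\in\clconv(Q^f)$ with $w\bs\pi\le\bs z$ and
$\bs a^\top\bs\gamma=s$. Give this point weight $1-\varepsilon$, give
$(\bs e,(\bs\beta-\bs\gamma)/\varepsilon,f(0))\in Q^f$ weight $\varepsilon$,
and let $\varepsilon\to0$. We obtain $(w\bs\pi,\bs\beta,t)\in\clconv(Q^f)$, and
Step~3 completes the proof.
\end{proof}

For finite convex $f$ with $f(0)=0$, the set $\clconv(Q^f_1)$ is given by the
closed perspective of $f$ \cite{FG,GL}, and Proposition~\ref{prop:general}
recovers \cite[Proposition~3]{WGK}.

\section{Conclusions}\label{sec:conclusions}

Each inequality in the rank-one hull has a direct meaning for the weights
\eqref{eq:weights}. The original constraint $(\bs a^\top\bs\beta)^2\le t$ keeps
their sum at most one, and the rank-one inequality
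$(\bs a^\top\bs\beta)^2\le t\,z(T)$ keeps them below the indicators. No further
inequality is needed, because the closed hull is preserved when $\bs\beta$
moves orthogonally to $\bs a$ and when an indicator is raised. The last property
can fail under constraints on $\bs z$, and in that setting the polyhedral
information used in \cite{SK,WAGK,WGK} comes into play.

\end{document}
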